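\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Eop}{\mathbb{E}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Ball}{\mathcal{B}_N}
\newcommand{\LR}{\mathrm{LR}_N}
\newcommand{\Reg}{\mathrm{Reg}_N}

\title{Which Tree Does a Bayesian Decision Tree Commit To?\\
Exact Evidence Exponents and a Sharp Threefold Overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the posterior of a Bayesian decision tree, when it settles on a
tree size, settles on the size of the smallest tree that represents the truth.
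We answer this for $C$-class Dirichlet-Multinomial leaves, continuous and discrete
features, and trees of unbounded size, under a family of priors that includes the
Catalan-exponential prior. There are four results.
First, the posterior selects the trees that represent the truth and minimise
$\frac{C-1}{2}\,\#\text{leaves}+\#\text{continuous splits}$, and this minimum
determines the log evidence up to $O_P(1)$ (Theorem~\ref{thm:main}).
Second, if every feature is continuous, the smallest size is recovered without any
identifiability condition, with error $N^{-\min\{(C-1)/2,\,1\}+o_P(1)}$
(Corollary~\ref{cor:consistent}).
Third, with mixed features the posterior can concentrate on a larger tree. The
worst-case overshoot is exactly $(C+1)/(C-1)$, which is $3$ for binary outcomes.
No polynomial penalty per leaf removes it, while multiplying the prior by $N^{-b}$
per discrete split removes it if and only if $b=1$ (Theorem~\ref{thm:overshoot}).
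Fourth, any reweighting of tree shapes that always recovers the smallest size
inflates cumulative log-loss regret by the same factor $(C+1)/(C-1)$ in the worst
case, and the choice $b=1$ pays no more (Theorem~\ref{thm:regret}).
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian decision trees \citep{chipman1998,denison1998} are often used because the
posterior is expected to favour a small tree that a practitioner can read.
\citet{jakaite2026} study how much data is needed before one may commit to the
model weights. The concentration theorem in their Section~4.2 assumes that the
$k^*$ true leaves have distinct class distributions (Condition~ID), and asserts
that the posterior mass of other sizes is $O(N^{-(C-1)/2})$. The argument charges
each surplus leaf its BIC penalty and holds the thresholds fixed.

The posterior also integrates over thresholds. A continuous threshold must be
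located to within $1/N$, and a tree that uses one cut-off in several branches pays
for locating it several times. A larger tree that makes the cut once, near the
root, may therefore have more evidence. We determine which tree wins and how large
it can be. Throughout, $a=(C-1)/2$.

\paragraph{Posterior concentration (Section~\ref{sec:conc}).}
An exact tree with $k$ leaves and $c$ continuous splits has cost $ak+c$.
The evidence has order $N^{-\lambda}$, where $\lambda$ is the least cost. Every
minimiser keeps a non-vanishing share of the posterior, and we find the exponent
at which all other sizes lose mass. The main difficulty is to control trees with
redundant splits and arbitrarily thin leaves.

\paragraph{Recovery of the smallest size (Section~\ref{sec:recovery}).}
With continuous features only, the posterior finds $k^*$ even if leaves share
class distributions and many smallest trees exist. The error exponent is
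$\min\{a,1\}$, so the rate $N^{-(C-1)/2}$ fails for $C\geq4$.

\paragraph{Tree-size overshoot (Section~\ref{sec:overshoot}).}
Suppose that a biomarker matters, at a common cut-off, only for patients who have
one of two binary risk factors. This gives a five-leaf truth satisfying
Condition~ID. For a binary outcome, the posterior probability of \emph{six} leaves
tends to one. We find the largest possible overshoot and the unique polynomial
correction to the discrete splits that prevents it.

\paragraph{Commitment and prediction (Section~\ref{sec:decision}).}
The entropy of the posterior on size can collapse at the wrong size, or never
collapse. The larger tree is nevertheless the better predictor: model averaging
can have close to a third of the regret of a forecaster who is told $k^*$.

\paragraph{Related work.}
Contraction theory for Bayesian trees \citep{rockova2020,ji2026} concerns
estimation of the regression function, and bounds the size up to a constant
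factor. It does not identify the selected tree.

\emph{Structure recovery.}
There are two closest results. \citet{lian2010} proves consistency of the number
of segments for one continuous covariate, with a known bound on that number.
\citet{tan2024} show that, for discrete covariates, the posterior concentrates on
unbiased tree structures with the fewest degrees of freedom. Both treat Gaussian
regression, and in both the simplest true model wins. \citet{kim2023} obtain
recovery for one-dimensional dyadic trees. We treat several continuous features
with no bound on the size, and show that the conclusion shared by these papers is
false when the two feature types are combined. Like \citet{lian2010}, we combine
a small-ball estimate with the testing method of \citet{ghosal2000}. The new
ingredients are Lemma~\ref{lem:slide}, Proposition~\ref{prop:ball} and the
extremal family of Lemma~\ref{lem:list}.

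\emph{The price of a threshold.}
Charging $\log N$ for a continuous threshold is an old idea. It appears as a coding
cost in \citet{quinlan1996}, and in modified BIC formulas for change points
\citep{zhang2007,gronneberg2026}. Our $\lambda$ is the analogue for trees of the
learning coefficient of \citet{watanabe2009}. The competition between duplicating
a leaf and emptying it resembles the one in overfitted mixtures
\citep{rousseau2011}.

\emph{Identification versus prediction.}
\citet{yang2005} and \citet{lian2010} prove conflicts between consistent selection
and minimax estimation, using truths that vary with $N$. The conflict in
Theorem~\ref{thm:regret} occurs at a fixed truth.

\paragraph{Paper organisation.}
Section~\ref{sec:model} sets out the assumptions and Section~\ref{sec:exact}
studies exact trees. Sections~\ref{sec:conc}--\ref{sec:decision} contain the main
results, and Section~\ref{sec:discussion} considers their scope.
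Appendix~\ref{sec:app} proves the likelihood bounds.

\section{Model}
\label{sec:model}

\subsection{Trees, leaves and data}

The feature space is $\mathcal X=\prod_{v=1}^d\mathcal X_v$. A feature is either
\emph{continuous}, with $\mathcal X_v=[0,1]$, or \emph{discrete}, with
$\mathcal X_v$ a finite ordered set. At least one is continuous. Let $\mu$ be the
product of the uniform distributions.

A binary tree $T$ splits by rules $x_v\leq t$, and all its leaves have positive
$\mu$-measure. The \emph{cell} of a node is the box of points that reach it. The
tree has $k(T)$ leaves, $c(T)$ continuous splits and $q(T)$ discrete splits. Its
\emph{shape} $S$ records everything except the continuous thresholds. Giving leaf
$j$ a probability vector $\theta_j$ on $C\geq2$ classes defines a function
$f=f_{T,\theta}$. We write $\|f-f'\|^2=\int|f-f'|^2\,d\mu$, with $|\cdot|$ the
Euclidean norm.

The pairs $(X_i,Y_i)$, $i\leq N$, are i.i.d. The $\mu$-density of $X_i$ is bounded
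away from $0$ and $\infty$, and $Y_i$ has conditional law $f_0(X_i)$. The truth
$f_0$ is a fixed tree function whose class probabilities are all positive. A tree
is \emph{exact} if $f_0$ is almost everywhere constant on each leaf, and $k^*$ is
the least size of an exact tree. \emph{Condition~ID} says that $f_0$ takes $k^*$
distinct values. We do not assume it.

\subsection{Prior family}

For fixed $\alpha>0$ and $g,b\geq0$, the unnormalised prior is
\begin{equation}
  d\Pi=\pi(S)\,N^{-g\,k(T)-b\,q(T)}\,\rho(T)\,dt\,
  \prod_j\mathrm{Dirichlet}(d\theta_j\mid\alpha,\dots,\alpha),
  \label{eq:prior}
\end{equation}
where $dt$ is Lebesgue measure on the continuous thresholds. We assume:
\begin{itemize}
\item[(P1)] $\pi(S)>0$ for every shape, and $\sum_{k(S)=k}\pi(S)=O(e^{-\gamma k})$
  for some $\gamma>0$.
\item[(P2)] $1\leq\rho(T)\leq\prod_uL_u^{-1}$, where $u$ runs over the continuous
  splits and $L_u$ is the length of the cell of $u$ in its split feature.
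\end{itemize}
We call $g=b=0$ the \emph{standard} prior.

The Catalan-exponential prior gives size $k$ the weight $e^{-\gamma(k-1)}$, divided
equally among topologies, and chooses features and discrete cuts uniformly. It
satisfies (P1). So does the default branching prior of \citet{chipman1998}, which
is subcritical beyond a fixed depth. The lower end of (P2) is the flat threshold
prior implicit in the Birth ratio of \citet[Appendix~A]{jakaite2026}. The upper
end draws each threshold uniformly from the range of its cell. Taking $g>0$
replaces $\gamma$ by $\gamma+g\log N$, and taking $b>0$ makes discrete splits rare.

Fix a minimum leaf count $p_{\min}\geq0$. For a set $E$ of pairs $(T,\theta)$, put
\[
  Z_N(E)=\int_E\mathbf 1\{\text{every leaf holds at least }p_{\min}\text{ points}\}\,
  \LR\,d\Pi,\qquad
  \LR=\prod_{i=1}^N\frac{f(Y_i\mid X_i)}{f_0(Y_i\mid X_i)} .
\]
The \emph{evidence} $Z_N$ is this integral over all pairs. The posterior is
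$\Pi_N(E)=Z_N(E)/Z_N$, and $\Pi_N(k)$ is the posterior probability of size $k$.
By Fubini's theorem,
\begin{equation}
  \Eop\,Z_N(E)\leq\Pi(E).
  \label{eq:fubini}
\end{equation}

\subsection{Notation}

Constants may depend on the data distribution and the prior. The symbol $\lesssim$
hides a constant, and $\lessapprox$ hides a fixed power of $\log N$. We write
$A_N\asymp_Px_N$ if both $A_N/x_N$ and $x_N/A_N$ are $O_P(1)$. Put
$\bar a=\min\{a,1\}$.

The continuous thresholds of one fixed exact tree are called \emph{grid points}.
They cut each continuous feature into \emph{bins}, of least length $\ell$. The bins
of a discrete feature are its levels. A \emph{grid cell} is a product of bins, so
$f_0$ is constant on it. A \emph{grid tree} has all its continuous thresholds at
grid points, and there are finitely many grid trees. Let $\Delta$ be the least
distance between distinct values of $f_0$, with $\Delta=1$ if $f_0$ is constant.

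\section{Exact Tree Analysis}
\label{sec:exact}

Define the \emph{cost} of a tree, and two minima over exact trees, by
\begin{equation}
  \Lambda(T)=(a+g)\,k(T)+c(T)+b\,q(T),\qquad
  \lambda=\min_T\Lambda(T),\qquad
  \lambda^*=\min_{k(T)=k^*}\Lambda(T).
  \label{eq:cost}
\end{equation}
An exact tree of cost $\lambda$ is \emph{optimal}. Let $\Kset$ be the set of sizes
of optimal trees.

The \emph{face} of a continuous split $x_v\leq t$ is the part of its cell with
$x_v=t$. The split is \emph{pinned} if $f_0$ jumps across a part of the face that
has positive measure in the other coordinates. Otherwise it is \emph{loose}. An
exact tree without loose splits is \emph{tight}. Tight trees are grid trees.

A loose threshold need not be located accurately, so \eqref{eq:cost} overcharges
it. Let $p(T)$ be the number of pinned splits, and put
\[
  \Lambda'(T)=(a+g)\,k(T)+p(T)+b\,q(T)\leq\Lambda(T).
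\]
The next lemma shows that loose splits still never help.

\begin{lemma}[Sliding a loose split]\label{lem:slide}
If an exact tree $T$ has a loose split, then some exact tree $T'$ satisfies
$k(T')\leq k(T)-1$, $p(T')\leq p(T)$ and $q(T')\leq q(T)$.
\end{lemma}

\begin{proof}
Let $u$ be a loose split $x_v\leq t$ with cell $D$. Let $t'<t$ be the largest lower
$v$-endpoint of a leaf in the left subtree of $u$. That subtree has no
$v$-threshold in $(t',t)$, so $f_0$ does not depend on $x_v$ in the slab
$D\cap\{t'<x_v<t\}$. Since $u$ is loose, $f_0$ agrees on the slab with its right
limit at $x_v=t$.

Move the threshold of $u$ to $t'$ and keep all other rules. All $v$-thresholds in
the right subtree exceed $t$. A point of the slab is therefore routed like the
corresponding point just to the right of $t$, and the tree remains exact. At least
one leaf becomes empty. Delete each maximal empty subtree and replace its parent
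by its sibling. The result $T'$ has fewer leaves and no more discrete splits.

A surviving split in the left subtree has a face no larger than before. A split in
the right subtree either keeps its face or has it extended across the slab, where
$f_0$ equals its right limit at $t$. Splits outside $D$ are unchanged. Hence no
loose split other than $u$ becomes pinned. If $u$ survives and is pinned, then
$f_0$ jumps across $D\cap\{x_v=t'\}$, which lay inside the old left child. As $T$
is exact, the left subtree had a pinned split at $x_v=t'$. Its right child is now
empty, so that split was removed. Thus $p(T')\leq p(T)$.
\end{proof}

\begin{corollary}[Loose trees are suboptimal]\label{cor:slide}
Every exact tree has $\Lambda'\geq\lambda$. If it has a loose split, then
$\Lambda'\geq\lambda+a+g$. All optimal trees, and all exact trees of size $k^*$,
are tight.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:slide} until the tree is tight. Each step lowers the size and
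lowers $\Lambda'$ by at least $a+g$. At the end, $\Lambda'=\Lambda\geq\lambda$.
\end{proof}

\section{Posterior Concentration}
\label{sec:conc}

\subsection{Small-ball estimate}

Fix $r_0>0$ smaller than $\ell/3$, $\Delta/2$ and half the least class probability
of $f_0$. Let $T_0$ be a tight tree with thresholds $s_u$ and true leaf values
$\theta^0_j$. Define $U(T_0)$ as the set of pairs with the shape of $T_0$ and with
all $|t_u-s_u|<r_0$ and $|\theta_j-\theta_j^0|<r_0$. Let $U$ be the union of these
finitely many sets. For a constant $B$, put
\[
  \varepsilon_N=(\log N)^4/N,\qquad
  \Ball=\{(T,\theta):\ k(T)\leq B\log N,\ \|f-f_0\|^2\leq\varepsilon_N\}.
\]

\begin{proposition}[Prior mass of redundant trees]\label{prop:ball}
We have $\Pi(\Ball\setminus U)\lessapprox N^{-\lambda-g-\bar a}$. For large $N$,
the set $\Ball\setminus U$ contains no tree of size $k^*$.
\end{proposition}

\begin{proof}
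Fix a shape $S$ with $k\leq B\log N$ leaves and a pair $(T,\theta)\in\Ball$ of this
shape. All estimates below hold for large $N$, uniformly in $S$.

Divide every continuous bin into $k$ equal open intervals. Since $T$ has fewer than
$k$ thresholds, each bin has such an interval containing no threshold on its
feature. Choose one per bin and call it a \emph{probe}. The probes of a discrete
feature are its levels. A \emph{probe box} is a product of probes, and it lies in
one grid cell and one leaf. A product of probes over any set of features has
measure at least $\sigma$, where $\sigma\gtrsim(\log N)^{-d}$. Put
$\eta=(\log N)^{d+6}/N$, so that
\begin{equation}
  k\varepsilon_N/\sigma=o(\eta),\qquad\eta=o(\ell/k).
  \label{eq:eta}
\end{equation}

The \emph{gaps} of a continuous feature are the components of the complement of its
probes. Every threshold lies in a gap. The two \emph{outer} gaps contain $0$ and
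$1$, and each \emph{inner} gap contains exactly one grid point. The \emph{head} of
a continuous split is its highest ancestor, possibly itself, that splits the same
feature in the same gap.

\smallskip\noindent\emph{Step 1: reduction to an exact grid tree.}
Call a node \emph{live} if its cell contains a probe box, and \emph{dead}
otherwise. If leaf $j$ contains a probe box on which $f_0=\theta^0$, then
\begin{equation}
  |\theta_j-\theta^0|^2\leq\varepsilon_N/\sigma\leq\eta.
  \label{eq:live}
\end{equation}
Hence $f_0$ has the same value on all probe boxes in a leaf. Delete the maximal
dead subtrees and contract their parents. Each remaining continuous threshold lies
in an inner gap, and we move it to the grid point of that gap. The resulting grid
tree $T_0$ routes each grid cell as $T$ routes its probe box, so it is exact.

Write $k_0=k(T_0)$ and $p_0=p(T_0)$. The tree $T$ has $k_0$ live leaves, and
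$q(T)\geq q(T_0)$. Also $k=k_0$ exactly when no node is dead.

\smallskip\noindent\emph{Step 2: each pinned split constrains a different threshold.}
Let the node $u$ of $T$ become a pinned split $x_v\leq s_u$ of $T_0$. Its cell
contains probe boxes $J^-\times F$ and $J^+\times F$ on which $f_0$ differs. Here
$J^\pm$ are the $v$-probes adjacent to $s_u$, and $F$ is a product of probes of the
other features. No proper ancestor of $u$ separates these boxes, so $u$ is its own
head.

By \eqref{eq:eta}, the tube $W=(s_u-\eta,s_u+\eta)\times F$ lies in the cell of
$u$. If it lay in one leaf, we would have
$\|f-f_0\|^2\geq\eta\sigma\Delta^2/2>\varepsilon_N$. So there is a first node $u'$,
at or below $u$, that cuts $W$. No split cuts $F$, so $u'$ splits feature $v$ and
\begin{equation}
  |t_{u'}-s_u|<\eta.
  \label{eq:pin}
\end{equation}
The threshold $t_{u'}$ lies between $J^-$ and $J^+$, so $u'$ has head $u$.

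If $u'$ is live, put $w_u=u'$. Otherwise let $D_u$ be the highest dead ancestor of
$u'$, possibly $u'$ itself. Its cell contains $W$. Its $v$-side is therefore its
only side without a probe, and this side lies in the gap of $s_u$. Both ends of
this side are thresholds of live nodes with head $u$. Let $w_u$ be the one of these
two nodes whose threshold is nearer to $s_u$.

In both cases $w_u$ is live and has head $u$, so the $p_0$ nodes $w_u$ have
distinct heads. Likewise $D_u$ determines $u$, so the $D_u$ are roots of disjoint
dead subtrees.

\smallskip\noindent\emph{Step 3: a dead node adds one more constraint.}
Suppose $k>k_0$, and take a live node $\nu$ with a dead child $D$. A discrete split
of a live node has two live children, so $\nu$ is a continuous split. In its split
feature, the side of $D$ lies in one gap and has endpoints $t_\nu$ and $e$. Either
$e\in\{0,1\}$ and the gap is outer, or $e=t_{\nu'}$ for a live ancestor $\nu'$ with
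the same head as $\nu$. In the first case $\nu$ is not one of the $w_u$. In the
second, at most one of $\nu,\nu'$ is.

The other sides of $D$ contain probes. Some leaf $j$ in $D$ therefore has measure
at least $\sigma|t_\nu-e|/k$, and by \eqref{eq:eta}
\begin{equation}
  \mathrm{dist}(\theta_j,\text{values of }f_0)^2\leq\eta/|t_\nu-e|.
  \label{eq:dead}
\end{equation}

\smallskip\noindent\emph{Step 4: integration.}
Let $Q_S$ be the law that draws thresholds from the root downwards, each uniformly
on the side of its cell, with independent Dirichlet leaves. By (P2), the prior on
shape $S$ is at most $\pi(S)N^{-gk-bq}Q_S$.

Divide the pairs into cases according to the probes, the tree $T_0$, the set of
live leaves, and the nodes $u',w_u,\nu,\nu',j$. The number of live leaves is at
most the number of grid cells, so there are $k^{O(1)}\lessapprox1$ cases. The live
leaves determine all live nodes. Put $\chi_s(x)=\min\{1,(\eta/x)^s\}$. We bound the
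probability of one case in three stages, omitting factors that involve $\nu$ if
$k=k_0$.

(i) \emph{Leaf parameters.} The Dirichlet density is bounded near the values of
$f_0$, and the simplex has dimension $2a$. Given the thresholds, \eqref{eq:live}
and \eqref{eq:dead} thus have probability
$\lesssim\eta^{ak_0}\chi_a(|t_\nu-e|)$.

(ii) \emph{Dead thresholds.} Given the live thresholds, the subtrees at the $D_u$
are independent. Let $(e_-,e_+)$ be the $v$-side of $D_u$. We claim that $t_{u'}$
has density at most $1/\min\{x-e_-,e_+-x\}$ at $x\in(e_-,e_+)$. This is clear if
$u'$ is the first $v$-split on the path from $D_u$ to $u'$. If the path turns left
at its first $v$-split, then $t_{u'}=e_-+(e_+-e_-)\xi\tau$, where $\xi$ is uniform
on $(0,1)$ and $\tau\in(0,1)$ is independent of $\xi$. Given $\tau$, this variable
is uniform on an interval with left end $e_-$, so its density at $x$ is at most
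$1/(x-e_-)$. A right turn is symmetric.

By the claim, \eqref{eq:pin} has conditional probability at most
$4\chi_1(|t_{w_u}-s_u|)$. (The bound is trivial if $|t_{w_u}-s_u|<2\eta$.) When
$u'$ is live, the same expression bounds the indicator of \eqref{eq:pin}.

(iii) \emph{Live thresholds.} The continuous sides of a live cell have length at
least $\ell/k$. A live threshold therefore has density at most $k/\ell$ given all
earlier ones. On the event that they are live, the boundedly many nodes
$w_u,\nu,\nu'$ have thresholds with joint density $\lessapprox1$. It remains to
integrate
\[
  \chi_a(|t_\nu-e|)\prod_u\chi_1(|t_{w_u}-s_u|)
\]
against Lebesgue measure. By Step~3, one variable occurs only in the first factor.
Integrate it first. Uniformly in $y\in[0,1]$ we have
$\int_0^1\chi_s(|x-y|)\,dx\lessapprox\eta^{\min\{s,1\}}$, so the whole integral is
$\lessapprox\eta^{\bar a+p_0}$.

Combining the stages, each case has prior mass
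\[
  \lessapprox\pi(S)\,N^{-\Lambda'(T_0)-(g+\bar a)\mathbf 1\{k>k_0\}} .
\]
By Corollary~\ref{cor:slide}, this is $\lessapprox\pi(S)N^{-\lambda-g-\bar a}$
unless $k=k_0$ and $T_0$ is tight.

In that remaining case $T$ has the shape of $T_0$. Moreover $u'=u$ for every $u$,
because a second split in the gap of $u$, below $u$, would have a dead child. Then
\eqref{eq:live} and \eqref{eq:pin} give $(T,\theta)\in U(T_0)$. Summing over shapes
with (P1) proves the first assertion. If $k=k^*$, then $k_0=k^*$ and $T_0$ is
tight, which proves the second.
\end{proof}

\subsection{Limit of the posterior}

Let $\delta>0$ be the least value of $\Lambda(T)-\lambda$ over exact trees with
$k(T)\notin\Kset$, and put
\[
  \kappa=\min\{\delta,\ g+\bar a\}.
\]

\begin{theorem}[Evidence and selected trees]\label{thm:main}
Under (P1) and (P2), the following hold.

\smallskip\noindent\textup{(a)}~\emph{Evidence.}
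$Z_N\asymp_PN^{-\lambda}$ and $Z_N(k=k^*)\asymp_PN^{-\lambda^*}$.

\smallskip\noindent\textup{(b)}~\emph{Selected trees.}
$\Pi_N(U)\to1$ in probability, and $\Pi_N(U(T_0))\asymp_PN^{\lambda-\Lambda(T_0)}$
for every tight tree $T_0$. In particular, $\Pi_N(k)\asymp_P1$ for every
$k\in\Kset$.

\smallskip\noindent\textup{(c)}~\emph{Rate.}
$\Pi_N(k\notin\Kset)=N^{-\kappa+o_P(1)}$.
\end{theorem}

\begin{proof}
Choose $B$ with $\gamma B>\lambda^*+g+1$. Lemma~\ref{lem:far} gives
$Z_N(\Ball^c)=O_P(N^{-\gamma B})$. Proposition~\ref{prop:ball}, \eqref{eq:fubini}
and Markov's inequality then give, for some constant $A$,
\begin{equation}
  Z_N(U^c)=O_P\bigl((\log N)^AN^{-\lambda-g-\bar a}\bigr).
  \label{eq:rest}
\end{equation}
By Lemma~\ref{lem:local}, $Z_N(U(T_0))\asymp_PN^{-\Lambda(T_0)}$ for each of the
finitely many tight trees. These include all optimal trees, so (b) and the first
half of (a) follow. The tight trees also include all exact trees of size $k^*$,
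and for large $N$ every pair of size $k^*$ lies in $U\cup\Ball^c$. This gives the
second half of (a).

The upper bound in (c) follows from \eqref{eq:rest} and the definition of $\delta$.
For the lower bound, suppose first that $\delta<g+\bar a$. A tree attaining
$\delta$ is then tight by Corollary~\ref{cor:slide}, and (b) applies. Otherwise,
apply Lemma~\ref{lem:extra} to an optimal tree of the largest size.
\end{proof}

\subsection{Recovery of the smallest size}
\label{sec:recovery}

Since $k=c+q+1$, the cost can be written in terms of splits:
\begin{equation}
  \Lambda=a+g+\omega_c\,c+\omega_d\,q,\qquad
  \omega_c=a+g+1,\quad\omega_d=a+g+b.
  \label{eq:omega}
\end{equation}

\begin{corollary}[Consistency and its exponent]\label{cor:consistent}
Suppose that one of the following holds:
\textup{(i)} all features are continuous;
\textup{(ii)} $b=1$;
\textup{(iii)} $b\leq1$, and some exact tree of size $k^*$ uses no continuous rule
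$x_v\leq t$ twice. Then
\[
  1-\Pi_N(k^*)=N^{-g-\min\{(C-1)/2,\,1\}+o_P(1)} .
\]
\end{corollary}

\begin{proof}
In cases (i) and (ii), $\Lambda=a+g+\omega_c(k-1)$, so $\Kset=\{k^*\}$ and
$\delta\geq\omega_c$. In case (iii) the given tree $T^*$ is tight. Thus $f_0$ jumps
across $c(T^*)$ distinct hyperplanes, and every exact tree has a split on each of
them. Since $\Lambda=a+g+\omega_d(k-1)+(1-b)c$, we obtain $\Kset=\{k^*\}$ and
$\delta\geq\omega_d$. In all cases $\kappa=g+\bar a$.
\end{proof}

\begin{remark}
Under the standard prior, a surplus leaf can copy the parameter of its neighbour at
cost $N^{-a}$. It can also shrink to width $1/N$ at cost $N^{-1}$, whatever its
parameter. The second option dominates for $C\geq4$, and no fixed $p_{\min}$
prevents it.
\end{remark}

\section{Tree-Size Overshoot}
\label{sec:overshoot}

Let $\omega_-\leq\omega_+$ be the two numbers $\omega_c,\omega_d$, and put
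\[
  R=\frac{\omega_+}{\omega_-}=\frac{a+g+\max\{1,b\}}{a+g+\min\{1,b\}} .
\]
For the standard prior, $R=(C+1)/(C-1)$.

\subsection{An extremal family of decision lists}

Assume $b\neq1$, and fix integers $m>n\geq2$ and $r\geq2$. Take features
$z_1,\dots,z_{m-1}$ of the type whose splits cost $\omega_-$, each with two bins
labelled $0$ and $1$. Take one feature $x$ of the other type, with $r$ bins. For
the standard prior, the $z_i$ are binary and $x$ is continuous.

A point belongs to \emph{group} $i$ if $z_i$ is its first feature in bin $1$, and to
group $m$ if there is none. The first $n$ groups are \emph{active}: on them, $f_0$
has a separate value in each bin of $x$. On each later group $f_0$ is constant. All
these values are distinct. Splitting off the groups in order, and then splitting
the active ones on $x$, gives one leaf per value. Hence Condition~ID holds and
\[
  k^*=nr+m-n .
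\]

\begin{lemma}[Optimal trees for the list]\label{lem:list}
Put $\psi(m,n)=\min\{n\omega_+,\ \omega_++(m-1)\omega_-\}$. Then
\begin{align*}
  \lambda&=a+g+(m-1)\omega_-+(r-1)\,\psi(m,n),\\
  \lambda^*&=a+g+(m-1)\omega_-+(r-1)\,n\omega_+ .
\end{align*}
If $m-1<R(n-1)$, then $\Kset=\{mr\}$.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:slide} it suffices to consider grid trees. Fixing $z_i$ in
bin $0$ removes group $i$, and fixing it in bin $1$ removes all later groups. So in
the cell of any node, $f_0$ is a list of $m'\geq1$ groups, of which the first
$n'\in\{0,\dots,m'\}$ are active, with $r'\geq1$ bins of $x$. Some of the $z_i$
may be irrelevant there. Write $\psi=\psi(m',n')$. We claim that the least total
split cost of an exact subtree on this cell is
\[
  V=(m'-1)\omega_-+(r'-1)\psi .
\]
Separating the groups first gives the first term of the minimum in $\psi$.
Separating the bins of $x$ first gives the second. So $V$ is attained.

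For the lower bound we induct on the size of the subtree. A leaf has $m'=1$, and
either $r'=1$ or $n'=0$, so $V=0$. Otherwise there are three kinds of first split.
\begin{itemize}
\item A split on an irrelevant feature leads to cost at least $\omega_-+2V$.
\item A split on $x$ leads to cost at least
  $\omega_++2(m'-1)\omega_-+(r'-2)\psi$. This is at least $V$, since
  $\psi\leq\omega_++(m'-1)\omega_-$.
\item Consider a split on the feature of the $i$th remaining group, $i<m'$. One
  child contains the first $i$ groups, and the other contains all groups except the
  $i$th. Let $\psi_1,\psi_2$ be their values of $\psi$. The cost is at least
  \[
    (m'+i-2)\omega_-+(r'-1)(\psi_1+\psi_2).
  \]
  If $n'=0$, this is at least $V$ because $\psi=0$. Otherwise the first group is
  active, so $\psi_1\geq\omega_+$. Removing one group lowers each term of the
  minimum by at most $\omega_+$, so $\psi_2\geq\psi-\omega_+$. The cost is again at
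  least $V$.
\end{itemize}
This proves the claim, and \eqref{eq:omega} gives the formula for $\lambda$.

Now suppose $m-1<R(n-1)$, so that $\psi(m,n)=\omega_++(m-1)\omega_-<n\omega_+$. At
a node containing all $m$ groups,
\[
  \psi_2\geq\min\{(n-1)\omega_+,\ \psi-\omega_-\}>\psi-\omega_+ .
\]
A split on any $z_i$ is therefore strictly suboptimal while $r'\geq2$. So an optimal
tree first separates all $r$ bins of $x$. Within each bin it has split cost
$(m-1)\omega_-$, and hence $m$ leaves.

Finally, the leaves of an exact tree of size $k^*$ are the level sets of $f_0$, so
no split may cut a level set. Consider the cell formed by groups $i,\dots,m$, with
$i<m$. A split on $x$ would cut group $m$, and a split on $z_j$ with $j>i$ would cut
the level sets in group $i$. The tree must therefore split on $z_1,z_2,\dots$ in
order, and make $r-1$ splits on $x$ in each active group. This gives $\lambda^*$.
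\end{proof}

\subsection{Sharp overshoot factor}

\begin{theorem}[Overshoot and its unique repair]\label{thm:overshoot}
Fix $C\geq2$ and $g,b\geq0$.

\smallskip\noindent\textup{(a)}~\emph{Upper bound.}
For every truth, $\Pi_N\bigl(k^*\leq k\leq1+R(k^*-1)\bigr)\to1$ in probability.

\smallskip\noindent\textup{(b)}~\emph{Sharpness.}
If $b\neq1$, then for every $R'\in(1,R)$ there are a feature space, a truth
satisfying Condition~ID, and a size $k>R'k^*$ such that $\Pi_N(k)\to1$ in
probability. This holds for every prior satisfying (P1) and (P2).

\smallskip\noindent\textup{(c)}~\emph{Unique repair.}
The posterior is consistent for $k^*$ on every feature space and at every truth if
and only if $b=1$. In particular, for $b=0$ no value of $g$ gives consistency.
\end{theorem}

\begin{proof}
(a)~By \eqref{eq:omega}, an optimal tree of size $k$ satisfies
$\omega_-(k-1)\leq\lambda-a-g\leq\omega_+(k^*-1)$. Apply
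Theorem~\ref{thm:main}(c).

(b)~Let $m$ be the largest integer with $m-1<R(n-1)$. Then $m/n\to R$ as
$n\to\infty$, so we can fix $n$ with $m/n>R'$. By Lemma~\ref{lem:list} and
Theorem~\ref{thm:main}(c), the posterior concentrates on size $mr$. Since
$mr/(nr+m-n)\to m/n$ as $r\to\infty$, a large fixed $r$ gives the claim.

(c)~We have $R=1$ exactly when $b=1$. Combine (a) and (b).
\end{proof}

\paragraph{The five-leaf example.}
Take the standard prior, $C=2$ and $(m,n,r)=(3,2,2)$. The smallest tree tests two
binary features and makes the same continuous cut in two branches. Its cost is
$5/2+2=9/2$. Making the continuous cut first gives six leaves at cost $6/2+1=4$.
Thus $\Pi_N(6)\to1$ and $\Pi_N(5)\asymp_PN^{-1/2}$, for every $\gamma>0$. The
concentration statement of \citet{jakaite2026} therefore does not hold for the full
posterior with mixed features. Table~\ref{tab:examples} lists further cases.

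\begin{table}[t]
\centering
\caption{Exact values for the decision lists of Lemma~\ref{lem:list} under the
standard prior. In each row, $\Pi_N(k^*)\asymp_PN^{\lambda-\lambda^*}$.}
\label{tab:examples}
\begin{tabular}{cccccc}
\toprule
$C$ & $(m,n,r)$ & $k^*$ & Selected sizes $\Kset$ & $\lambda$ & $\lambda^*$\\
\midrule
2 & $(3,2,2)$     & 5    & $\{6\}$    & 4    & 4.5\\
2 & $(6,3,10)$    & 33   & $\{60\}$   & 39   & 43.5\\
2 & $(30,11,100)$ & 1119 & $\{3000\}$ & 1599 & 1648.5\\
3 & $(3,2,2)$     & 5    & $\{5,6\}$  & 7    & 7\\
3 & $(4,3,2)$     & 7    & $\{8\}$    & 9    & 10\\
\bottomrule
\end{tabular}
\end{table}

\section{Decision-Theoretic Implications}
\label{sec:decision}

\subsection{Entropy of the posterior on size}

\citet{jakaite2026} treat low entropy of the WAIC weights as a signal that
commitment is safe. We examine the same diagnostic for the posterior weights,
$H_N=-\sum_k\Pi_N(k)\log\Pi_N(k)$.

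\begin{proposition}[Entropy dichotomy]\label{prop:entropy}
If $\Kset$ has one element, then $H_N=N^{-\kappa+o_P(1)}$. Otherwise
$1/H_N=O_P(1)$.
\end{proposition}

\begin{proof}
Both lower bounds follow from $H_N\geq1-\max_k\Pi_N(k)$ and
Theorem~\ref{thm:main}. For the upper bound, use $-w\log w\leq1-w$ at the optimal
size. At each other size $k$, use $-w\log w\leq wx+e^{-x}$ with
$x=k+\kappa\log N$. With $B$ as in the proof of Theorem~\ref{thm:main}, this gives
\[
  H_N\lesssim(\log N)\,\Pi_N(k\notin\Kset)+N^{-\kappa}
  +\sum_{k>B\log N}k\,\Pi_N(k).
\]
By \eqref{eq:fubini}, (P1) and Theorem~\ref{thm:main}(a), the last sum is
$O_P(N^{\lambda-\gamma B}\log N)=o_P(N^{-\kappa})$.
\end{proof}

In the first row of Table~\ref{tab:examples} the entropy collapses at the wrong
size. In the fourth row it never collapses, although Condition~ID holds.

\subsection{The predictive cost of recovering the smallest size}

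Take $p_{\min}=0$ and normalise the prior. Let $P_{i-1}$ be the posterior
predictive distribution after $i-1$ observations. By the chain rule, the
cumulative log-loss regret is
\[
  \Reg=\sum_{i=1}^N\log\frac{f_0(Y_i\mid X_i)}{P_{i-1}(Y_i\mid X_i)}=-\log Z_N .
\]
Write $\lambda_0$ and $\lambda_0^*$ for the minima in \eqref{eq:cost} at $g=b=0$.

\begin{theorem}[Price of size consistency]\label{thm:regret}
\textup{(a)}~\emph{Model averaging.}
The standard prior has $\Reg=\lambda_0\log N+O_P(1)$. Conditioned on $k=k^*$, it
has $\Reg=\lambda_0^*\log N+O_P(1)$. Over all feature spaces and truths,
\[
  \sup\frac{\lambda_0^*}{\lambda_0}=\frac{C+1}{C-1}.
\]

\smallskip\noindent\textup{(b)}~\emph{Lower bound.}
Replace the shape weights in \eqref{eq:prior} by arbitrary weights
$\pi_N(S)\geq0$ for which the prior has total mass one. If $\Pi_N(k^*)\to1$ in
probability at $f_0$, then $\Reg\geq\lambda_0^*\log N-O_P(1)$.

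\smallskip\noindent\textup{(c)}~\emph{Attainment.}
The prior with $(g,b)=(0,1)$ is consistent for $k^*$ at every truth, and satisfies
$\Reg\leq\frac{C+1}{C-1}\,\lambda_0\log N+O_P(1)$.
\end{theorem}

\begin{proof}
(a)~The two expansions are Theorem~\ref{thm:main}(a). For every truth,
\begin{equation}
  ak^*\leq\lambda_0\leq\lambda_0^*\leq(a+1)k^*-1,
  \label{eq:sandwich}
\end{equation}
so the ratio is at most $(a+1)/a=(C+1)/(C-1)$. In Lemma~\ref{lem:list}, take
$m=n+1$ with $n$ large. As $r\to\infty$ the ratio tends to $n(a+1)/(a+1+na)$, and
this tends to $(a+1)/a$ as $n\to\infty$.

(b)~Total mass one forces $\pi_N(S)\leq1/\!\int\rho\,dt$, where the integral is over
trees of shape $S$. Only finitely many shapes have $k^*$ leaves. Hence $Z_N(k=k^*)$
is at most a constant times its value under the standard prior, which is
$O_P(N^{-\lambda_0^*})$. Now use $Z_N=Z_N(k=k^*)/\Pi_N(k^*)$.

(c)~Consistency is Corollary~\ref{cor:consistent}. The normalising constant lies
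between the weight of the one-leaf tree and $\sum_S\pi(S)$. Theorem~\ref{thm:main}(a)
then gives $\Reg=((a+1)k^*-1)\log N+O_P(1)$, and \eqref{eq:sandwich} completes the
proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Under the standard prior, a discrete split costs $\frac{C-1}{2}\log N$ in log
evidence and a continuous split costs $\frac{C+1}{2}\log N$. The ratio of these
two prices is both the largest overshoot in size and the worst-case predictive
cost of removing it.

\paragraph{Practical implications.}
A concentrated posterior does not certify that the selected tree is the simplest
description of the data. By Corollary~\ref{cor:consistent}(iii), overshoot under
the standard prior requires a continuous cut-off that is shared between branches.
This happens, for example, when one physiological threshold applies in several
categorical subgroups but not in all of them.

\paragraph{Prior choice.}
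All standard priors satisfying (P1) and (P2) select the same trees with the same
exponents. The choice between Catalan and branching weights does not affect either.
What matters is how mass is divided between the feature types. A continuous feature
offers about $N$ distinct cuts, with average prior mass of order $1/N$. The value
$b=1$ gives a discrete cut mass of the same order. Of the two, $b=1$ suits recovery
of the smallest tree and $b=0$ suits prediction.

\paragraph{Extensions.}
It would be useful to determine the logarithmic factor hidden in
Theorem~\ref{thm:main}(c), and the limit law of the weights when several trees tie.
The extremal lists use more features as the ratio approaches $R$. We have not
determined the largest overshoot for a fixed number of features.

\paragraph{Limitations.}
The results are asymptotic, for a fixed tree truth and a design density bounded
away from zero. They do not give the sample size at which overshoot becomes
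visible, and we report no simulations. They concern the posterior rather than WAIC
weights. Priors that place thresholds only at observed values are not covered by
(P2).

\appendix

\section{Likelihood Bounds}
\label{sec:app}

\subsection{Two standard tools}

Let $h(f,f')$ be the Hellinger distance between the corresponding laws of $(X,Y)$.
The assumption on the design density gives
$\|f-f'\|^2\lesssim h^2(f,f')\lesssim\int|f-f'|\,d\mu$. If all class probabilities
are bounded away from zero, then $h(f,f')\asymp\|f-f'\|$.

\paragraph{Tests.}
We use the following case of \citet[Theorem~7.1]{ghosal2000}, in which $K_0>0$ is
a universal constant. Let $\mathcal F$ be a model and $\epsilon_0\geq0$. Suppose
that, for every $\epsilon>\epsilon_0$, each $\epsilon/2$-separated subset of
$\{f\in\mathcal F:\epsilon\leq h(f,f_0)\leq2\epsilon\}$ has at most $M_0$ elements.
Then for every $\epsilon>\epsilon_0$ there is a test $\phi$ such that
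\begin{equation}
  \Eop\,\phi\leq\frac{M_0\,e^{-K_0N\epsilon^2}}{1-e^{-K_0N\epsilon^2}},\qquad
  \sup_{f\in\mathcal F:\,h(f,f_0)>j\epsilon}\Eop_f(1-\phi)
  \leq e^{-K_0N\epsilon^2j^2}\quad(j=1,2,\dots).
  \label{eq:test}
\end{equation}
By Fubini's theorem, $\Eop[(1-\phi)Z_N(E)]\leq\int_E\Eop_f(1-\phi)\,d\Pi$.

\paragraph{Lower bounds.}
Let $E_N$ be non-random sets of positive prior mass on which
$\|f-f_0\|^2\lesssim1/N$ and all class probabilities are bounded away from zero.
On $E_N$, the mean and variance of $\log\LR$ are $O(N\|f-f_0\|^2)=O(1)$, so
$\Eop|\log\LR|$ is uniformly bounded. Jensen's and Markov's inequalities give
\begin{equation}
  \int_{E_N}\LR\,d\Pi\geq
  \Pi(E_N)\exp\Bigl(\int\log\LR\,d\Pi(\cdot\mid E_N)\Bigr)
  =\Pi(E_N)\,e^{O_P(1)} .
  \label{eq:lower}
\end{equation}

\subsection{Evidence far from the truth}

\begin{lemma}[Global bound]\label{lem:far}
For every fixed $B>0$, $Z_N(\Ball^c)=O_P(N^{-\gamma B})$.
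\end{lemma}

\begin{proof}
Trees with $k>B\log N$ contribute $O_P(N^{-\gamma B})$, by \eqref{eq:fubini} and
(P1). Let $\mathcal F$ consist of the remaining trees, which have $e^{O(\log N)}$
shapes. For each shape, divide the parameter space into cubes of side $N^{-3}$.
Within a cube, $h^2\lesssim kN^{-3}$. The packing condition therefore holds with
$\epsilon_0=1/N$ and $\log M_0=O(\log^2N)$.

Apply \eqref{eq:test} with $\epsilon^2=(\log N)^3/N$. Then $\Eop\phi\to0$. For large
$N$, every pair in $\mathcal F\setminus\Ball$ has $h(f,f_0)>\epsilon$. Hence
$\Eop[(1-\phi)Z_N(\mathcal F\setminus\Ball)]\lesssim e^{-K_0\log^3N}$, which is
smaller than any power of $1/N$.
\end{proof}

\subsection{Evidence near a tight tree}

\begin{lemma}[Local evidence]\label{lem:local}
For every tight tree $T_0$, $Z_N(U(T_0))\asymp_PN^{-\Lambda(T_0)}$.
\end{lemma}

\begin{proof}
Let $E_N\subset U(T_0)$ be given by $|t_u-s_u|\leq1/N$ and
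$|\theta_j-\theta_j^0|\leq N^{-1/2}$. Then $\Pi(E_N)\gtrsim N^{-\Lambda(T_0)}$, and
$\|f-f_0\|^2\lesssim1/N$ on $E_N$. Each leaf contains a fixed box of positive
measure, so with probability tending to one all these trees meet the $p_{\min}$
constraint. The lower bound follows from \eqref{eq:lower}.

For the upper bound, define on $U(T_0)$
\[
  \mathsf d(f,f')=\sum_u|t_u-t'_u|+\sum_j|\theta_j-\theta'_j|^2 .
\]
Clearly $h^2(f,f')\lesssim\mathsf d(f,f')$. We claim that also
$h^2(f,f_0)\gtrsim\mathsf d(f,f_0)$. Use the middle thirds of the continuous bins
as probes. Leaf $j$ contains a probe box on which $f_0=\theta_j^0$, and this
accounts for the second sum. Every continuous split $u$ is pinned, so it separates
adjacent probe boxes $J^\pm\times F$ on which $f_0$ differs. No other split cuts
the tube joining them. The part of this tube between $s_u$ and $t_u$ has measure
$\gtrsim|t_u-s_u|$ and receives the parameter of the wrong side, an error of at
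least $\Delta/2$. This accounts for the first sum.

Consequently $\{h(f,f_0)\leq2\epsilon\}\cap U(T_0)$ lies in a box with sides
$O(\epsilon^2)$ in the thresholds and $O(\epsilon)$ in the leaf parameters. It is
covered by boundedly many sets of $h$-diameter less than $\epsilon/2$, so the
packing condition holds with $\epsilon_0=0$ and constant $M_0$. Since $\rho$ and the
Dirichlet densities are bounded on $U(T_0)$, its prior mass is
$\lesssim N^{-gk-bq}\epsilon^{2(ak+c)}$. Taking $\epsilon=M/\sqrt N$ in
\eqref{eq:test}, we obtain
\[
  \Eop\bigl[(1-\phi)Z_N(U(T_0))\bigr]\lesssim
  N^{-\Lambda(T_0)}\sum_{j\geq0}\bigl((j+1)M\bigr)^{2(ak+c)}e^{-K_0M^2j^2}.
\]
The sum is finite for each $M$, and $\Eop\phi\to0$ as $M\to\infty$, uniformly in
$N$. Markov's inequality completes the proof.
\end{proof}

\subsection{Evidence for one surplus leaf}

\begin{lemma}[Duplicating or shrinking a leaf]\label{lem:extra}
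If $T_0$ is optimal, then
\[
  N^{-\lambda-g-\bar a}\big/Z_N\bigl(k=k(T_0)+1\bigr)=O_P(1).
\]
\end{lemma}

\begin{proof}
Start from the set $E_N$ in the proof of Lemma~\ref{lem:local}. Fix a leaf $j$ and
a continuous feature, and let $(e_-,e_+)$ be the corresponding side of this leaf in
$T_0$. Split the leaf on this feature at a new threshold $t$.

If $a\leq1$, let $t$ range over the middle third of $(e_-,e_+)$, and keep both new
parameters within $N^{-1/2}$ of $\theta_j^0$. This set has prior mass
$\gtrsim N^{-\lambda-g-a}$, and $\|f-f_0\|^2\lesssim1/N$ on it. All its trees meet
the $p_{\min}$ constraint with probability tending to one, so \eqref{eq:lower}
applies.

If $a>1$, fix $M>1$ and let $t$ range over $(e_-+M/N,\ e_-+2M/N)$. Keep the right
parameter within $N^{-1/2}$ of $\theta_j^0$, and the left one within $r_0$. This set
has prior mass $\gtrsim N^{-\lambda-g-1}$, and $\|f-f_0\|^2\lesssim M/N$ on it. The
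thin leaves all contain a common non-random box of measure $\gtrsim(M-1)/N$. The
limit superior of the probability that some tree in the set violates the $p_{\min}$
constraint therefore tends to zero as $M\to\infty$. For each fixed $M$,
\eqref{eq:lower} gives the required bound outside that event.
\end{proof}

\end{document}
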